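# Lattice codes for Gaussian networks: a transfer theorem for Gaussian random coding, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Devroye asked whether lattice codes can replace random codes in every Gaussian relay network. We prove that they can for the standard form of Gaussian random coding. Consider any scheme, in any Gaussian network, built from finitely many Gaussian codebooks, linear processing, and joint typicality encoding and decoding. If it satisfies the usual covering and packing inequalities, then it has a nested lattice version with the same rates. In this version all labels are linear, and decoding and compression are one operation, the search for a nearest lattice point.

We then prove two limits that concern non-Gaussian i.i.d. codes. There are networks with $K$ sources and one relay in which, for all nonzero gains, i.i.d. codes achieve $K^{1-o(1)}$ degrees of freedom. Sources that use lattice codes with convex shaping and $o(\log P)$ layers at power $P$ achieve only $K^{o(1)}$, whatever the relay and the decoders do. On an interference channel with gains $\pm1$, linearly labelled nested lattice codes with independent uniform dithers achieve at most one degree of freedom with any number of layers, while i.i.d. codes achieve $\Omega(\log K)$.

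**Index terms:** lattice codes, Gaussian relay networks, lattice decoding, random coding, degrees of freedom.

## I. Introduction

Most achievable regions for Gaussian networks come from i.i.d. codebooks and two tools, the covering and packing lemmas. Lattice codes sometimes do better, because sums of their codewords can be decoded [3]. However, matching even a familiar random coding rate with lattice codes and lattice decoding has required a new construction for each network. We give one construction for all networks, and we exhibit random coding rates that broad classes of lattice codes cannot reach.

### A. Goal and motivation

Song and Devroye [1] obtained the Decode-and-Forward (DF) rate by intersecting lattice lists, which they made independent through random message maps. They obtained the Compress-and-Forward (CF) rate from a separate Wyner–Ziv construction. Two questions were left open there: whether lattices can replace random codes in all Gaussian relay networks, and whether lattice DF and CF can be unified.

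A general answer must overcome two difficulties. One message may label codewords at many nodes and times, and these must be decoded jointly, often together with indices that cannot themselves be recovered. Moreover, a lattice that is used for compression at one node is later decoded at another, in noise that depends on that same lattice.

We handle the first difficulty with linear labels, which make all consistent tuples of codewords part of one lattice coset. We handle the second with a single change of measure for the whole network.

### B. Related work

**Unified random coding.** Lee and Chung [4] expressed most random coding arguments through one system of covering and packing inequalities. Our definition of a scheme follows theirs, with Gaussian auxiliaries and explicit message indices. Our proofs do not use their theorem.

**Lattice versions of random codes.** Lattice decoding is known to match Gaussian random coding for point-to-point channels [2], [7], for binning problems [6], and for several relay channels [1], [8]. We use the dithering and Gaussian comparison ideas of Erez and Zamir [2], and the linear estimation front end of [7].

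Özgür and Diggavi [9] approach the capacity of general relay networks within a constant gap using lattice codebooks, with a typicality-based decoder. Linear codes with typicality encoding and decoding can also imitate non-Gaussian distributions [10]–[12]. Their shaping selects typical points rather than filling a convex region, so in general they lie outside the classes that we bound.

**Limits of structured codes.** Niesen and Whiting [13] bounded the degrees of freedom given by the rate formula of [3]. Our converses allow arbitrary decoders. Etkin and Ordentlich [14] introduced sumset inequalities for interference channels with rational gains. Multilevel codes gain degrees of freedom on such channels [15]–[17], and we borrow their digit constructions.

Linear codes are known to be insufficient in wired networks [18]. Our relay example uses the Frankl–Wilson graph [20] and rank arguments in two characteristics, following Haemers [22], Alon [21], and Lubetzky and Stav [19].

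### C. Contributions and outline

- **Lattice covering and packing.** Section II proves the two lemmas for several codebooks with shared labels.
- **A transfer theorem.** Theorem 4 in Section III converts every Gaussian scheme that satisfies the covering and packing inequalities into a nested lattice scheme. DF and CF become the same operation. We make no claim that nearest-point search is computationally efficient.
- **Limits for non-Gaussian random codes.** Section IV proves a rank bound for lattice codes with convex shaping. For $o(\log P)$ layers it gives a loss by a factor $K^{1-o(1)}$ in a single-relay network (Theorem 8). Theorem 9 gives an unbounded loss for sign-symmetric ensembles, with no limit on the number of layers.

## II. Preliminaries, Notation, and the Lattice Covering and Packing Lemmas

Logarithms are to base 2. Bold letters denote vectors in $\mathbb R^n$ or tuples of such vectors.

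### A. Lattices

The Voronoi region of a lattice $\Lambda$ consists of the points for which the origin is a nearest lattice point. We write $\mathbf x\bmod\Lambda$ for the shortest element of $\mathbf x+\Lambda$.

**Lemma 1.** *Crypto lemma [2].* Let $\Lambda\subseteq\Lambda'$, and let $\mathbf u$ be uniform modulo $\Lambda$. For fixed $\mathbf y$, the point of $\Lambda'+\mathbf u$ nearest to $\mathbf y$ equals $\mathbf y+\mathbf e$, with $\mathbf e$ uniform on the Voronoi region of $\Lambda'$.

We also use Siegel's theorem [23]. If $n\ge2$ and $\Lambda\subset\mathbb R^n$ is Haar distributed with covolume $V$, then for measurable $\Phi\ge0$,
$$\mathbb E\sum_{\mathbf w\in\Lambda\setminus\{0\}}\Phi(\mathbf w)=V^{-1}\int\Phi .$$

### B. Nested lattice codes with linear labels

Fix finitely many *indices* $i$, with rates $r_i\ge0$, and finitely many *codebooks* $j$. Codebook $j$ has a set $\Gamma_j$ of indices that label it, and a volume exponent $a_j$. For a set $S$ of indices and a set $F$ of codebooks, write
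$$r(S)=\sum_{i\in S}r_i,\qquad a(F)=\sum_{j\in F}a_j,$$
$$\Gamma(F)=\bigcup_{j\in F}\Gamma_j,\qquad F(S)=\{j\in F:\Gamma_j\cap S\ne\emptyset\}.$$

Fix a prime $p$ with $\log p>\sum_i r_i$. Index $i$ takes values $l_i\in\mathbb F_p^{k_i}$, where $k_i=\lceil nr_i/\log p\rceil$. Put $l=(l_i)_i$. Independently for each $j$, draw:

- a Haar lattice $\Lambda_j\subset\mathbb R^n$ of covolume $2^{na_j}$;
- a uniformly random linear map $\varphi_j$ from the values of the indices in $\Gamma_j$ to $p^{-1}\Lambda_j/\Lambda_j\cong\mathbb F_p^n$;
- a dither $\mathbf u_j$, uniform modulo $\Lambda_j$.

The codewords are
$$\mathbf v_j(l)=(\varphi_j(l)+\mathbf u_j)\bmod\Lambda_j. \tag{1}$$
They form a dithered nested lattice code with coarse lattice $\Lambda_j$.

For a set $N$ of indices, define
$$\Lambda_F(l)=\prod_{j\in F}(\Lambda_j+\varphi_j(l)),\qquad \Lambda(F,N)=\bigcup_{l:\ l_i=0\text{ for }i\notin N}\Lambda_F(l).$$
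By linearity, $\Lambda(F,N)$ is a lattice in $\mathbb R^{n|F|}$. We say that the points of $\Lambda_F(l)$ have *label* $l$. A point may have several labels.

Fix $l$ with support $S=\{i:l_i\neq0\}$. If $j\notin F(S)$, Siegel's theorem shows that the mean counting measure of $\Lambda_j+\varphi_j(l)$ is a unit atom at zero plus $2^{-na_j}$ times Lebesgue measure. If $j\in F(S)$, then $\varphi_j(l)$ is uniform. Siegel's theorem for $p^{-1}\Lambda_j$ then gives the same measure, with the atom reduced to $p^{-n}$. By independence,
$$\mathbb E\sum_{\mathbf w\in\Lambda_F(l)}\Phi(\mathbf w)=\sum_{F'\subseteq F}p^{-n|F(S)\setminus F'|}\,2^{-na(F')}\int\Phi(\mathbf w_{F'},\mathbf 0)\,d\mathbf w_{F'}. \tag{2}$$

### C. Covering and packing

Let $E=(E_j)_{j\in F}$ be a centered Gaussian vector with nonsingular covariance $\Sigma$. Let $\mathbf E$ consist of $n$ independent copies of $E$, and let $f$ denote its density and marginal densities. Put
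$$\|\mathbf x\|_\Sigma^2=\sum_{t=1}^n x_t^T\Sigma^{-1}x_t .$$
This is the Euclidean norm after a linear change of coordinates.

Let $\mathcal T_\epsilon$ be the set of $\mathbf x$ such that $|{-\frac1n}\log f(\mathbf x_{F'})-h(E_{F'})|\le\epsilon$ for every $F'\subseteq F$. Its complement has exponentially small probability, so for large $n$ its volume is at least $\frac12 2^{n(h(E)-\epsilon)}$. For $\mathbf x\in\mathcal T_\epsilon$ and $F''=F\setminus F'$, integrating $f$ over a slice gives
$$\operatorname{vol}\{\mathbf y_{F'}:f(\mathbf y_{F'},\mathbf x_{F''})\ge2^{-n(h(E)+\epsilon)}\}\le2^{n(h(E_{F'}|E_{F''})+2\epsilon)}. \tag{3}$$

**Lemma 2.** *Lattice covering.* Suppose that
$$r(\Gamma(F')\cap N)\ge a(F')-h(E_{F'})\quad\text{for all }F'\subseteq F,\qquad r(N)=a(F)-h(E). \tag{4}$$
Let $\mathbf e$ be uniform on the Voronoi region of $\Lambda(F,N)$ for the norm $\|\cdot\|_\Sigma$.

(a) For every realization of the lattices and labels, the density of $\mathbf e$ is at most $p^{|N|}2^{-nh(E)}$.

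(b) For every $\delta>0$, averaged over the ensemble, $\Pr\{f(\mathbf e)<2^{-n(h(E)+\delta)}\}\to0$.

*Proof.* Let $k=\sum_{i\in N}k_i$. The covolume of $\Lambda(F,N)$ is at least $2^{na(F)}p^{-k}\ge p^{-|N|}2^{nh(E)}$. This proves (a).

For (b), let $\mathcal T$ be the $\epsilon$-typical set of the inflated vector $\tilde E=2^{4\epsilon}E$. Put
$$M=\sum_l|(\mathbf u_F+\Lambda_F(l))\cap\mathcal T|,$$
where $l$ ranges over the labels supported in $N$. Averaging over the dithers and using linearity gives
$$\mathbb EM=p^k2^{-na(F)}\operatorname{vol}\mathcal T,$$
$$\mathbb EM^2=p^k2^{-na(F)}\int_{\mathcal T}\sum_l\mathbb E\sum_{\mathbf w\in\Lambda_F(l)}1_{\mathcal T}(\mathbf x+\mathbf w)\,d\mathbf x .$$
Expand the inner expectation by (2). The terms with $F'=F$ contribute exactly $(\mathbb EM)^2$.

Now fix $F'\ne F$, and put $F''=F\setminus F'$ and $s=r(\Gamma(F'')\cap N)$. A fraction at most $2^{-ns}$ of the labels vanish on $\Gamma(F'')$. Every other label receives in (2) a factor at most $p^{-n}\le2^{-ns}$. By (3) and (4), the contribution of $F'$, divided by $(\mathbb EM)^2$, is at most
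$$4\cdot2^{-n(s-a(F'')+h(\tilde E_{F''})-3\epsilon)}\le4\cdot2^{-n\epsilon}.$$

Chebyshev's inequality gives $\Pr\{M=0\}\to0$. By Lemma 1, we may take $\mathbf e$ to be the shortest point of $\mathbf u_F+\Lambda(F,N)$. When $M>0$ it satisfies $\|\mathbf e\|_\Sigma^2\le n(|F|+O(\epsilon))$, and hence $f(\mathbf e)\ge2^{-n(h(E)+O(\epsilon))}$. Take $\epsilon$ small. ∎

**Lemma 3.** *Lattice packing.* Let $\mathbf E$ be independent of the lattices and labels.

(a) Let $D\subseteq N$. Suppose that $a_j\ge h(E_j)$ for all $j\in F$, and that
$$r(S)<a(F(S))-h(E_{F(S)}\mid E_{F\setminus F(S)})$$
for every $S\subseteq N$ that meets $D$. Then, except with exponentially small probability, no $\mathbf w\in\Lambda(F,N)$ with a label satisfying $l_D\ne0$ has $\|\mathbf E+\mathbf w\|_\Sigma\le\|\mathbf E\|_\Sigma$.

(b) If $a_j>h(E_j)$, then $\mathbf E_j$ is interior to the Voronoi region of $\Lambda_j$, except with exponentially small probability.

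*Proof.* Put $\chi(F')=a(F')-h(E_{F'}|E_{F\setminus F'})$. Adding $j$ to $F'$ increases $\chi$ by at least $a_j-h(E_j)$. Thus $\chi$ is nonnegative and nondecreasing.

Condition on $\mathbf E\in\mathcal T_\epsilon$. An offending $\mathbf w$ has $f(\mathbf E+\mathbf w)\ge f(\mathbf E)$. By (2) and (3), the expected number of offending points is at most
$$p^{|N|}\sum_{S\subseteq N:\,S\cap D\neq\emptyset}\ \sum_{F'\subseteq F}p^{-n|F(S)\setminus F'|}\,2^{n(r(S)-\chi(F')+2\epsilon)}.$$
Take $\epsilon$ small. Terms with $F'\supseteq F(S)$ decay exponentially by the hypothesis and monotonicity. The other terms decay because $\log p>r(S)$. This proves (a).

For (b), condition on $\mathbf E_j$ being typical. By Siegel's theorem and (3), the expected number of nonzero $\mathbf w\in\Lambda_j$ with $\|\mathbf E_j+\mathbf w\|\le\|\mathbf E_j\|$ is at most $2^{n(h(E_j)-a_j+2\epsilon)}$. ∎

## III. Replacing Gaussian Random Codes in Arbitrary Networks

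### A. Gaussian random coding schemes

A Gaussian network has finitely many nodes, each with finitely many antennas and an average power constraint. The outputs are $Y=HX+Z$. The noise $Z$ is Gaussian with nonsingular covariance and is independent over time. Any node may be a source, a relay and a destination.

A *Gaussian scheme* has indices and codebooks as in Section II-B. Some indices are messages, given initially to specified nodes. At any time each node holds some indices and some signals. We write $O$ for the signals held by the node that is acting.

The scheme is a finite sequence of the following steps. The steps also define a jointly Gaussian *single-letter model*, with one variable $V_j$ for each codebook.

1. **Transmit.** For one block of length $n$, each node sends linear combinations of signals it already holds, and keeps what it receives.

2. **Look up.** A node that holds $\Gamma_j$ acquires the codeword $V_j$. If this is the first use of codebook $j$, then $V_j$ is a new independent Gaussian variable of positive variance.

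3. **Cover.** A node chooses a set $N$ of new indices so that the codewords of a set $F$ of unused codebooks match a test channel $V_F=AO+E$. It must already hold $\Gamma(F)\setminus N$. The Gaussian vector $E$ is nonsingular and independent of all earlier variables. The node then holds $N$ and $V_F$. We require, for every nonempty $F'\subseteq F$,
$$r(\Gamma(F')\cap N)>\sum_{j\in F'}h(V_j)-h(V_{F'}\mid O). \tag{5}$$

4. **Decode.** A node selects a set $F$ of previously used codebooks, each labelled by some index that it lacks. Let $N$ be the set of indices in $\Gamma(F)$ that it lacks. The node recovers a subset $D\subseteq N$; the other indices need not be determined. We require, for every $S\subseteq N$ that meets $D$,
$$r(S)<\sum_{j\in F(S)}h(V_j)-h(V_{F(S)}\mid V_{F\setminus F(S)},O). \tag{6}$$

The scheme is *admissible* if (5) and (6) hold, every node ends with the messages it wants, and the average powers in the single-letter model are strictly below the constraints. With $B$ transmit steps, message $i$ has rate $r_i/B$ per channel use.

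Conditions (5) and (6) are the usual joint typicality conditions; see [4]. A Gaussian superposition codeword is a linear combination of cloud centers and a new codeword that also carries their labels. Binning splits an index in two. Block Markov coding, rate splitting, Wyner–Ziv, dirty-paper and Marton coding, and amplification of earlier blocks can therefore all be expressed with these steps.

Each new signal contains a nonsingular independent innovation. Hence $\operatorname{Cov}(V_F|O)$ is nonsingular in every cover or decode step.

### B. The transfer theorem

**Theorem 4.** *Lattices achieve the rates of every admissible Gaussian scheme.* In any Gaussian network, an admissible Gaussian scheme can be run with the nested lattice codebooks (1), at the same message rates, under the same power constraints, and with error probability tending to zero. Each cover step and each decode step consists of linear processing and one nearest-point search in a lattice coset.

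*Proof.*

**Codebook construction.** Put $a_j=h(V_j)$ if codebook $j$ is first used in a look-up, and $a_j=h(V_j)+\eta$ if it is first used in a cover step. Choose $\eta>0$ so small that (5) still holds with $a_j$ in place of $h(V_j)$.

We next lower the covering rates until (4) holds. Fix a cover step and put
$$\psi(F')=a(F')-h(E_{F'}),\qquad s(F')=r(\Gamma(F')\cap N)-\psi(F').$$
The function $\psi$ is nondecreasing, because $a_j\ge h(E_j)$. The function $s$ is submodular and nonnegative, so its zero sets are closed under union.

Lower each $r_i$, $i\in N$, in turn, as far as the conditions $s\ge0$ and $r_i\ge0$ allow. Let $F^*$ be the union of the resulting zero sets. Every $i\in N$ with $r_i>0$ lies in $\Gamma(F^*)$. Therefore
$$r(N)=\psi(F^*)\le\psi(F)\le r(N),$$
which gives (4). This adjustment preserves the message rates, the conditions of the other cover steps, and (6). Draw the codebooks as in Section II-B with these parameters.

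**Encoding and decoding.** Transmit steps are unchanged, except that a node falls silent if it would exceed its energy budget. Look-ups use (1).

In a cover or decode step, let $l^\circ$ contain the index values that the node holds, with zeros elsewhere. The node applies the linear estimator $\mathbb E[V_F|O]$ to its signals, obtaining $\hat{\mathbf V}$. With $\Sigma=\operatorname{Cov}(V_F|O)$, it finds
$$\arg\min\big\{\|\mathbf x-\hat{\mathbf V}\|_\Sigma:\ \mathbf x\in(\varphi_j(l^\circ)+\mathbf u_j)_{j\in F}+\Lambda(F,N)\big\} \tag{7}$$
and reads off a label $l_N$ of this point. A covering node keeps $l_N$ and looks up the codewords. A decoding node keeps $l_D$.

**A reference run.** For the analysis, modify the run in three ways:

- decoders are handed the correct indices;
- no node falls silent;
- for each codebook introduced by a cover step, every node uses the corresponding component of (7), without reducing it modulo $\Lambda_j$.

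The actual run agrees with this reference run unless one of the following *bad events* occurs in the reference run:

- an energy budget is exceeded;
- a component produced by a cover step is not interior to the Voronoi region of its $\Lambda_j$;
- in a decode step, some $\mathbf w\in\Lambda(F,N)$ with a label satisfying $l_D\ne0$ has $\|\mathbf V_F-\hat{\mathbf V}+\mathbf w\|_\Sigma\le\|\mathbf V_F-\hat{\mathbf V}\|_\Sigma$.

The last event covers decoding errors because the true tuple $\mathbf V_F$ lies in the coset searched in (7), and labels are linear. All three events are determined by the signals, the lattices and the maps $\varphi_j$. They do not otherwise involve the dithers or the index values.

Condition on the lattices, the maps and the messages. The dithers of a cover step have not been used before that step. By Lemma 1, its output is $\mathbf V_F=A\mathbf O+\mathbf e$, where $\mathbf e$ is independent of the past and uniform on the Voronoi region of $\Lambda(F,N)$. A first look-up is the special case $F=\{j\}$, $N=\emptyset$, $A=0$, $E=V_j$, and it also satisfies (4).

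Let $\mathbf e_1,\dots,\mathbf e_t$ be the vectors produced in this way. They are conditionally independent of each other and of the channel noises. The reference signals are linear functions of these vectors and the noises. The functions are exactly those that produce the single-letter model from its innovations $E^{(1)},\dots,E^{(t)}$ and its noises.

**Probability of error.** Consider first the *ideal experiment*. Its signals are $n$ independent copies of the single-letter model, independent of the lattices and maps. Each bad event then has exponentially small probability:

- for the energy, by a Chernoff bound;
- for the Voronoi regions, by Lemma 3(b) applied to $V_j$, since $\eta>0$;
- for decoding, by Lemma 3(a) applied to $V_F-\mathbb E[V_F|O]$, using (6) and $a_j\ge h(V_j)$.

Their union thus has ideal probability at most $2^{-cn}$, for some $c>0$ and all large $n$.

Return to the reference run. Let $f_s$ be the density of $n$ copies of $E^{(s)}$, and fix $0<\delta<c/t$. By Lemma 2(b), with probability $1-o(1)$,
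$$f_s(\mathbf e_s)\ge2^{-n(h(E^{(s)})+\delta)}\quad\text{for all }s.$$
On this set, Lemma 2(a) bounds the conditional density of $(\mathbf e_1,\dots,\mathbf e_t)$ by $C\,2^{nt\delta}\prod_s f_s(\mathbf e_s)$. The constant $C$ depends neither on $n$ nor on the lattices and maps. We may therefore average over the ensemble to obtain
$$\Pr\{\text{bad event}\}\le o(1)+C\,2^{nt\delta}\,2^{-cn}\longrightarrow0 .$$
Some fixed choice of lattices and maps does at least as well. ∎

**Remark 1.** DF and CF are both instances of (7). A relay decodes when its lattice is sparse enough for Lemma 3, and compresses when it is dense enough for Lemma 2. In the DF scheme of [1], the two codewords that carry a message form a set $F$. One search in dimension $2n$ replaces the two list decoders and the intersection of their lists.

**Remark 2.** The construction is compatible with decoding sums. Let several look-up codebooks of variance $\sigma^2$, each labelled by one message of rate $r$, share a pair $(\Lambda,\varphi)$ and keep independent dithers. Assume that no set $F$ contains two of them. The change of measure is unaffected, since it is conditional on the lattices.

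An integer combination $\sum c_j\mathbf V_j$ lies in the coset labelled by $\sum c_jl_j$, shifted by a known dither. By Lemma 3(a) for one codebook, a node may decode this label whenever
$$r<\tfrac12\log\frac{\sigma^2}{\operatorname{Var}(\sum c_jV_j\mid O)} .$$
This is the computation rate of [3].

### C. An example with arbitrary topology

**Corollary 5.** *Lattice decoding achieves the Gaussian noisy network coding region of [5].* Consider single-antenna nodes with power $P$ and independent unit-variance noises, where every destination wants every message. Let $H_\Omega$ be the gain matrix from a set $\Omega$ of nodes to its complement. Theorem 4 achieves all rates such that
$$\sum_{k\in\Omega}R_k<\tfrac12\log\det\big(I+\tfrac P2H_\Omega H_\Omega^T\big)-\tfrac{|\Omega|}2$$
for every $\Omega$ that contains a source and omits a destination.

*Proof.* In block $b\le B$, node $k$ sends a codeword $X_{k,b}$ of variance just below $P$. It is labelled by the node's message and by $l_{k,b-1}$, where these exist. The node then covers with $V_{k,b}=Y_{k,b}+E$, where $\operatorname{Var}E=1$. This codebook has the same labels and a new index $l_{k,b}$, of rate $\rho_k=h(V_{k,b})-h(E)+\epsilon$. So (5) holds.

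At the end, each destination looks up every codeword it can and decodes the messages from all remaining codebooks. For $S$ in (6), let $\Omega_b$ consist of the nodes whose message or whose index $l_{k,b-1}$ lies in $S$. Then $F(S)$ contains $X_{k,b}$ and $V_{k,b}$ for all $k\in\Omega_b$.

The right side of (6) is monotone in the set of codebooks, as in Lemma 3, and the blocks are independent in the single-letter model. That side is therefore at least
$$\sum_{b=1}^B\Big[I(X_{\Omega_b};V_{\Omega_b^c}\mid X_{\Omega_b^c})+\sum_{k\in\Omega_b}\big(\rho_k-\epsilon-\tfrac12\big)\Big].$$
The left side is at most $\sum_b\sum_{k\in\Omega_b}(R_k+\rho_k)+\sum_k\rho_k$. The mutual information tends to the stated log-determinant term as the input variance tends to $P$. Hence (6) holds for small $\epsilon$ and large $B$. ∎

## IV. Limits for Non-Gaussian Random Codes

We now allow i.i.d. codebooks with arbitrary scalar distributions. The *degrees of freedom* (DoF) of a class of codes are the upper limit, as $P\to\infty$, of its best sum rate divided by $\frac12\log P$. All noises in this section are independent with unit variance.

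### A. A rank bound for lattice codes

A *lattice code with convex shaping*, of rank $m$ and length $n$, consists of a lattice $\Lambda\subset\mathbb R^m$, a convex body $\mathcal S=-\mathcal S$, a shift $u$, a linear map $G:\mathbb R^m\to\mathbb R^n$, and a codebook
$$\mathcal C\subseteq(\Lambda+u)\cap\mathcal S,\qquad|\mathcal C|\ge10^{-m}|\Lambda\cap\mathcal S|. \tag{8}$$
The message determines a uniformly distributed $x\in\mathcal C$, and the source sends $\mathbf X=Gx$. The code has *at most $L$ layers* if $m\le Ln$. Some bound on the rank is needed, since any list of $m$ vectors is a linear image of the standard basis of $\mathbb Z^m$.

We use the following standard covering fact. For any shift $v$ and any $s,t>0$,
$$(\Lambda+v)\cap s\mathcal S\ \text{ is covered by at most }(1+2s/t)^m\text{ translates of }\Lambda\cap t\mathcal S. \tag{9}$$
To see this, take a maximal subset whose nonzero differences avoid $t\mathcal S$. The copies of $\frac t2\mathcal S$ centered at its points are disjoint and lie in $(s+\frac t2)\mathcal S$.

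Every nested lattice code, with any dither, satisfies (8). Take $\mathcal S$ to be the Voronoi region of the coarse lattice. The points of $\Lambda\cap\frac12\mathcal S$ lie in distinct cosets of that lattice, so (9) gives $|\Lambda\cap\mathcal S|\le5^m|\mathcal C|$. The class also contains centered spherical lattice codes, and superpositions of $L$ codewords of the form (1) labelled by uniform messages.

**Lemma 6.** *Output entropy is determined by a volume.* For a code satisfying (8), let $\mathcal D=\Lambda\cap2\mathcal S$, and let $\mathcal B\subset\mathbb R^n$ be the closed ball of radius $\sqrt n$ about the origin. Then
$$h(Gx+\mathbf Z)=\log\operatorname{vol}(G\mathcal D+\mathcal B)+O(m+n),$$
with an absolute implied constant.

The proof is in the Appendix. The lemma implies that multiplying gains by nonzero integers barely changes what a receiver can learn.

**Theorem 7.** *Rank bound.* Let $\mathbf Y_j=\sum_{k=1}^Kh_{jk}\mathbf X_k+\mathbf Z_j$ for $1\le j\le K$. Let the inputs be independent, of power at most $P$, and produced by lattice codes with convex shaping and at most $L\ge1$ layers. Let $(c_{jk})$ be an integer matrix with nonzero diagonal, and put $M=(c_{jk}h_{jk})$. Then
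$$\frac1n\sum_jI(\mathbf X_j;\mathbf Y_j)\le\frac{\operatorname{rank}M}{2}\log(1+P)+\kappa L,$$
where $\kappa$ depends only on the two matrices. The bound also holds conditionally on common randomness, such as dithers, with power averaged over that randomness.

*Proof.* Let $c$ be a nonzero integer. By (9), $c\mathcal D$ is covered by $(3|c|)^m$ translates of $\mathcal D$. Conversely, split $\mathcal D$ among the $|c|^m$ cosets of $c\Lambda$. By (9), each part is covered by $3^m$ translates of $c\Lambda\cap2|c|\mathcal S=c\mathcal D$.

A product of codes satisfying (8) also satisfies (8). Apply Lemma 6 to the product of the codes of any set $T$ of users. For nonzero integers $c_k$ and real $h_k$, the two coverings give
$$h\Big(\sum_{k\in T}c_kh_k\mathbf X_k+\mathbf Z\Big)=h\Big(\sum_{k\in T}h_k\mathbf X_k+\mathbf Z\Big)+O(Ln). \tag{10}$$
The implied constant depends only on $K$ and the $c_k$.

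At receiver $j$, first delete the interferers with $c_{jk}=0$. This cannot decrease the mutual information. That information is a difference of two output entropies, one with user $j$ and one without. Applying (10) to both gives
$$I(\mathbf X_j;\mathbf Y_j)\le I(\mathbf X_j;\mathbf Y'_j)+O(Ln),\qquad\mathbf Y'_j=\sum_kM_{jk}\mathbf X_k+\mathbf Z_j .$$
Since the inputs are independent,
$$\sum_jI(\mathbf X_j;\mathbf Y_j')\le I(\mathbf X_1,\dots,\mathbf X_K;\mathbf Y'_1,\dots,\mathbf Y_K')\le\frac n2\log\det(I+PMM^T).$$
This gives the bound. For common randomness, apply the argument to each realization and use concavity of the log-determinant in the users' powers. ∎

**Remark 3.** If all gains are nonzero rationals, we can make all entries of $M$ equal. These lattice codes then achieve at most one DoF with $o(\log P)$ layers. Thus the growing number of layers in multilevel schemes such as [15], [16] is necessary for rational gains.

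### B. A single-relay network with direct links

Consider $K$ sources, one relay and $K$ destinations. Destination $j$ wants the message of source $j$. The relay receives
$$Y_R=\sum_kg_kX_k+Z_R .$$
On separate antennas, destination $j$ receives the relay signal $b_jX_R+Z_j$ and direct signals $g_{jk}X_k+Z_{jk}$, for $k$ in a set $S_j\not\ni j$. The sources receive nothing. All transmitters have power $P$.

**Theorem 8.** *A polynomial separation for all gains.* For every prime $q\ge3$ and $K=\binom{q^3}{q^2-1}$, there are sets $S_1,\dots,S_K$ such that the following hold for all nonzero gains.

(a) Sources using lattice codes with convex shaping and $o(\log P)$ layers achieve at most $K^{4/q}$ DoF, with any relay functions and any decoders.

(b) Sources using i.i.d. codebooks achieve at least $K^{1-4/q}$ DoF, with a relay that only amplifies.

*Proof.*

**Network construction.** Identify the users with the subsets $A_k\subset\{1,\dots,q^3\}$ of size $q^2-1$. Put $t_{jk}=|A_j\cap A_k|$ and
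$$S_j=\{k\ne j:t_{jk}\equiv-1\pmod q\}.$$
Define
$$c_{jk}=\prod_{i=1}^{q-1}(t_{jk}+1-iq)\in\mathbb Z,\qquad d_{jk}=1-(t_{jk}+1)^{q-1}\in\mathbb F_q .$$
Then $c_{jj}\neq0$, and $c_{jk}=0$ for $k\in S_j$. Also $d_{jj}=1$, and $d_{jk}=0$ for $k\notin S_j\cup\{j\}$.

Each row of either matrix is a polynomial of degree at most $q-1$ in the indicator vector of $A_k$. Hence both ranks, over the respective fields, are at most
$$\rho=\sum_{i<q}\binom{q^3}{i}\le q^{3q-2}.$$
Since $K\ge q^{q^2-1}$ and $q\ge3$,
$$3q^2\rho\le q^{3q+1}\le K^{4/q}. \tag{11}$$

**Converse.** Give destination $j$ the signal $\mathbf Y_R$ and the codewords $\mathbf X_k$, $k\in S_j$. From these it can simulate all its observations. Fano's inequality gives
$$nR_j\le I\Big(\mathbf X_j;\sum_{k\notin S_j}g_k\mathbf X_k+\mathbf Z_R\Big)+o(n).$$
Apply Theorem 7 with $h_{jk}=g_k1\{k\notin S_j\}$. Because $c_{jk}$ vanishes on $S_j$, we have $M=(c_{jk}g_k)$, which has rank at most $\rho$. Together with (11), this proves (a).

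**Encoding.** Factor $d_{jk}=\langle\alpha_j,\beta_k\rangle$ with $\alpha_j,\beta_k\in\mathbb F_q^\rho$. To generate one input symbol of source $k$, draw $s_k$ uniformly from $\mathbb F_q^\ell$. Represent the $\rho\ell$ entries of $s_k\otimes\beta_k$ in $\{0,\dots,q-1\}$, and use them as the digits of an integer $U_k$ in base $Kq$. Set $X_k=\Delta U_k/g_k$.

For fixed $\Delta$, the power constraint permits
$$\ell=\frac{\log P}{2\rho\log(Kq)}-O(1).$$
The relay forwards $Y_R/(1+\sum_k|g_k|)$ with unit delay. This meets its constraint for $P\ge1$.

**Decoding.** Fix $\epsilon>0$. If $\Delta$ is a large enough constant, destination $j$ recovers $\sum_kU_k$ and all $U_k$, $k\in S_j$, by rounding, with probability at least $1-\epsilon$. The choice of $\Delta$ does not depend on $P$.

The sum has no carries. Reading digits modulo $q$ therefore reveals $\sum_{k\notin S_j}s_k\otimes\beta_k$, and pairing with $\alpha_j$ gives $s_j$. By Fano's inequality, the mutual information between $X_j$ and the corresponding observations is at least $(1-\epsilon)\ell\log q-1$.

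Independent i.i.d. codebooks achieve this rate for all users when interference is treated as noise. Letting $\epsilon\to0$, the DoF are at least
$$\frac{K\log q}{\rho\log(Kq)}\ge\frac K{3q^2\rho}\ge K^{1-4/q}. \qquad ∎$$

**Remark 4.** The order $\log P$ in (a) cannot be improved. Encode each coordinate of $s_k$ over time with a linear code over $\mathbb F_q$ of relative distance $3\epsilon$, at the Gilbert–Varshamov rate. After centering, the digits form a nested lattice code with a cubic coarse lattice and $\rho\ell=O(\log P)$ layers. As $\epsilon\to0$, it attains the DoF in (b).

### C. Dithered codes with any number of layers

Call an ensemble *sign-symmetric* if the users' random codebooks are independent, and each has the same law as its negative, up to the order of the codewords. The codebooks are known to the receivers. Power and error probability are averaged over the ensemble.

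Any linear combination of codewords (1), labelled by uniform messages and with independent uniform dithers, is sign-symmetric. This holds even for fixed lattices and maps, because negation amounts to replacing $(l,\mathbf u)$ by $(-l,-\mathbf u)$. Dithered codes with the uniformly random message maps of [1] are also sign-symmetric, as are centered i.i.d. Gaussian codebooks.

**Theorem 9.** *Sign-symmetric ensembles lose an unbounded factor.* On the interference channel
$$Y_j=-X_j+\sum_{k\ne j}X_k+Z_j,\qquad1\le j\le K,$$
sign-symmetric ensembles achieve sum rate at most $\frac12\log(1+KP)$. I.i.d. codebooks achieve more than one DoF for every $K\ge3$, and at least $\frac19\log K$ DoF.

*Proof.* Let $\mathscr C$ denote the codebooks, and put $\mathbf Y=\sum_k\mathbf X_k+\mathbf Z$. Negating codebook $j$ shows that $I(\mathbf X_j;\mathbf Y_j|\mathscr C)=I(\mathbf X_j;\mathbf Y|\mathscr C)$. By independence, the sum of these terms is at most
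$$I(\mathbf X_1,\dots,\mathbf X_K;\mathbf Y|\mathscr C)\le\tfrac n2\log(1+KP).$$
Fano's inequality gives the converse.

For achievability we use [17, Proposition 1], whose proof employs i.i.d. codebooks. It implies that, for independent finitely valued $W_k$ and any positive $\tau\ge\max_jH(\sum_kh_{jk}W_k)$, one can achieve
$$\frac1\tau\sum_j\Big[H\Big(\sum_kh_{jk}W_k\Big)-H\Big(\sum_{k\ne j}h_{jk}W_k\Big)\Big]$$
DoF. Let the $W_k$ be Bernoulli($\beta$). Put $J=\sum_{k\ne1}W_k$ and $T=J-W_1$. The expression becomes $K\,I(W_1;T)/H(T)$.

Take $\beta=1/K$. The event $T=-1$ forces $W_1=1$ and has probability at least $1/(eK)$. Hence $I(W_1;T)\ge(\log K)/(eK)$. The nonnegative integer $T+1$ has mean below 2, so comparison with a geometric law gives $H(T)<3$. The DoF are therefore at least $(\log K)/(3e)\ge\frac19\log K$.

Finally, as $\beta\to0$,
$$H(J)=(K-1)\beta\log\frac e{(K-1)\beta}+o(\beta),\qquad H(T)=H(J)+\beta\log\frac e\beta+o(\beta).$$
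Thus
$$K\,I(W_1;T)-H(T)=(K-1)\beta\log(K-1)+o(\beta),$$
which is positive for $K\ge3$ and small $\beta$. ∎

## V. Conclusion

The answer to the question of [1] depends on which random codes are to be replaced. Every rate certified by the Gaussian covering and packing inequalities is achievable with nested lattice codes and nearest-point search, in any Gaussian network. Non-Gaussian i.i.d. codes can exceed, by unbounded factors, both lattice codes with convex shaping and $o(\log P)$ layers, and sign-symmetric ensembles with any number of layers.

Our converses do not cover codes that combine specially chosen shifts with $\Omega(\log P)$ layers. They also rely on destinations that want different messages. Whether convex shaping with a bounded number of layers loses any rate in a network with a single message remains open.

## Appendix: Proof of Lemma 6

Choose a maximal set $T\subseteq\mathcal D$ whose images under $G$ are at pairwise distances greater than $2\sqrt n$. Then
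$$|T|\operatorname{vol}\mathcal B\le\operatorname{vol}(G\mathcal D+\mathcal B)\le3^n|T|\operatorname{vol}\mathcal B .$$
Since $\log\operatorname{vol}\mathcal B=O(n)$, it suffices to show that $h(Gx+\mathbf Z)=\log|T|+O(m+n)$.

**Upper bound.** Fix $x_0\in\mathcal C$. Since $x-x_0\in\mathcal D$, there is $t(x)\in T$ with $\|G(x-x_0-t(x))\|\le2\sqrt n$. After $Gx_0+Gt(x)$ is subtracted, the output has second moment at most $5n$. Therefore
$$h(Gx+\mathbf Z)\le\log|T|+\tfrac n2\log(10\pi e).$$

**Lower bound.** Partition $\mathbb R^n$ into unit cubes. Let $\mu$ be the largest number of codewords that $G$ maps into one cube. The suprema of any translate of the standard Gaussian density over these cubes sum to at most $2^{O(n)}$, since the sum factors over coordinates. Hence the output density is at most $2^{O(n)}\mu/|\mathcal C|$.

A unit cube has diameter $\sqrt n$. Taking differences of the codewords mapped into the fullest cube shows that $\mathcal D_0=\{d\in\mathcal D:Gd\in\mathcal B\}$ has at least $\mu$ elements. The sets $t+\mathcal D_0$, $t\in T$, are disjoint subsets of $\Lambda\cap4\mathcal S$. By (9) and (8),
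$$|T|\,\mu\le9^m|\Lambda\cap\mathcal S|\le90^m|\mathcal C| .$$
Consequently
$$h(Gx+\mathbf Z)\ge\log(|\mathcal C|/\mu)-O(n)\ge\log|T|-O(m+n). \qquad ∎$$
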